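# DIMENSIONALITY AND DISAGREEMENT REVISITED:

Claude

*Autonomous unpublished manuscript*

## A short proof that marginal updating can settle on a false state

**Abstract**

Loh and Phelan study agents who remember only their marginal beliefs about a multidimensional state. Their main theorem says that a state, true or false, attracts nearby beliefs if it fits the data better than every mixture of states that differ from it in a given coordinate. I derive the theorem from one elementary inequality and the strong law of large numbers. The proof follows each rival value of each coordinate separately, so mixtures never have to be compared and no martingale or concentration inequality is needed. It also weakens the hypothesis: the state need only fit better than each of its neighbors. Apart from ties, this condition is necessary. I also give a short proof of the companion consistency theorem, without its smoothness assumption.

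**Keywords:** Marginal beliefs, disagreement, local stability, bounded rationality.

**JEL classification:** D80, D83, D84.

## 1 Introduction

Shared evidence does not always end an argument. Loh and Phelan (2017, 2019), henceforth LP, trace one reason to limited memory. Their agents apply Bayes' rule to each observation, but afterwards keep only a separate opinion about each dimension of the world.[^1]

Suppose, for instance, that an agent sees only the total payoff from two slot machines. She is nearly sure that the first is good and the second bad, while the reverse is true. She judges each machine in the light of her opinion about the other, so in effect she tests her view against "both good" and "both bad." If it beats these two rivals, her confidence grows. LP's main theorem, their Proposition 2, makes this precise for any number of dimensions.

LP's proof follows the log odds of one value of a coordinate against all the other values together. The pooled alternative has a mixture density whose weights move over time. The proof therefore uses a compactness argument over mixtures and a perturbation lemma for Kullback–Leibler divergence to obtain a uniform drift. It then constructs stopped submartingales, applies Azuma's inequality at every date, and sums the errors.

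All of these steps can be dropped if the alternatives are not pooled. Near a state $t$, the probability of a *single* rival value is multiplied in each period by at most $\lambda f_\theta(y)/f_t(y)$. Here $y$ is the signal, $f_\theta$ is its density in a fixed neighbor $\theta$ of $t$, and $\lambda$ is as close to one as desired. These multipliers are i.i.d., and their product tends to zero by the law of large numbers. A one-line induction finishes the proof.

Section 2 states the model and results, and Section 3 discusses the assumptions. Section 4 concludes. The proofs are in the Appendix and rely on no result of LP.

[^1]: Numbering and comparisons refer to the version of July 11, 2017. I have not examined the proofs in the 2019 journal version.

### Related Literature

The use of the law of large numbers to rank misspecified models by Kullback–Leibler divergence goes back to Berk (1966). Bounding a nonlinear random recursion near a fixed point by a product of i.i.d. factors is also an established device. It appears in Ellison and Fudenberg (1995) and Smith and Sørensen (2000), and Bohren and Hauser (2021) develop local stability criteria of this kind for misspecified learning. The second half of my proof is this device, written out in full. The contribution here is inequality (7) below, which puts marginal updating into that form.

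Frick, Iijima and Ishii (2023) offer another general route to local stability, in which a small power of a posterior ratio is locally a supermartingale. Applying their method here would call for an estimate like (7), followed by a choice of exponent and a stopping argument. Once (7) is known, those further steps are unnecessary.

My proof of consistency stays closer to LP. They state without proof that the inverse odds of the true value form a supermartingale, and they finish by considering recurrent strong signals. I prove the supermartingale property directly and use the same finish. Their submartingale calculation and integration by parts can then be omitted.

## 2 Main Model

Propositions 1 and 2 below contain LP's two main results and carry the same numbers.

### 2.1 Setup

There are $d$ coordinates, each taking finitely many values. The state space is $\Theta=\Theta_1\times\cdots\times\Theta_d$, with $|\Theta|\ge2$. In state $\theta$ the signal has a strictly positive density $f_\theta$ with respect to a common measure $\mu$ on a space $Y$. The signals $y_1,y_2,\dots$ are i.i.d. with density $f_{\theta_0}$, where $\theta_0$ is the true state. LP generate each signal as a function of $d$ independent outcomes, but only its density matters.

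At date $n$ the agent holds marginals $W_n^1,\dots,W_n^d$. From them she builds a joint distribution $W_n=\Psi(W_n^1,\dots,W_n^d)$ that has these marginals. The leading case is the *independence copula*, $W_n(\vartheta)=\prod_iW_n^i(\vartheta_i)$. She then observes $y_{n+1}$ and retains the marginals of her posterior:

$$
W_{n+1}^i(s)=\frac{\sum_{\vartheta:\,\vartheta_i=s}W_n(\vartheta)f_\vartheta(y_{n+1})}{w_n(y_{n+1})},
\qquad\text{where } w_n=\sum_{\vartheta\in\Theta}W_n(\vartheta)f_\vartheta. \tag{1}
$$

For a state $t$, let $G_i(t)=\{(s,t_{-i}):s\in\Theta_i,\ s\ne t_i\}$. The elements of $G(t)=\bigcup_iG_i(t)$ are the *neighbors* of $t$.

### 2.2 Results on Consistency

#### Consistent Learning

For this result let $Y\subset\mathbb R$, and write $\theta^*$ for the true state. Let $T_i(\theta)=(\theta_i^*,\theta_{-i})$ be the state obtained by correcting coordinate $i$. LP's assumptions are as follows.

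- **A1.** For every $\theta$, the ratio $f_{\theta^*}/f_\theta$ is nondecreasing.
- **A2.** For every $i$ and $\theta$, $f_{T_i(\theta)}$ first-order stochastically dominates $f_\theta$.
- **A3.** There are constants $\eta>0$ and $M<\infty$, and a set $A$ with $\Pr(y_1\in A)>0$, on which
$$
f_\theta\le f_{T_i(\theta)}\le M\ \text{ for all } i,\theta,\qquad f_\theta+\eta\le f_{\theta^*}\ \text{ for all }\theta\in G(\theta^*).
$$

**Proposition 1 (Consistency).** *Assume A1–A3 and the independence copula. If $W_0^i(\theta_i^*)>0$ for all $i$, then almost surely $W_n^i(\theta_i^*)\to1$ for all $i$.*[^2]

LP also assume continuously differentiable densities. That assumption is not needed, so the proposition covers discrete signals directly.

[^2]: Three conditions implicit in LP's statement are explicit here: the prior does not exclude the truth, $A$ has positive probability, and the gap $\eta$ is not required at $\theta=\theta^*$, where it would be impossible.

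#### Inconsistent Learning

Now let $Y$ and $\Psi$ be general. Assume that there are finite constants $\alpha$ and $\beta$ such that

$$
\Psi(V^1,\dots,V^d)(\vartheta)\le\alpha\prod_{i=1}^dV^i(\vartheta_i)\quad\text{for all marginals } V^1,\dots,V^d \text{ and all }\vartheta, \tag{2}
$$

$$
f_\vartheta(y)\le\beta f_\theta(y)\quad\text{for all }\vartheta,\theta,y. \tag{3}
$$

Measure the misfit of a state by its Kullback–Leibler divergence from the truth,

$$
K(\theta)=D_{\mathrm{KL}}(f_{\theta_0}\,\|\,f_\theta)=\mathbb E\log\frac{f_{\theta_0}(y_1)}{f_\theta(y_1)},
$$

which is finite by (3).

**Proposition 2 (Local attraction).** *Assume (2) and (3), and let $t\in\Theta$ satisfy*

$$
\gamma:=\min_{\theta\in G(t)}K(\theta)-K(t)>0. \tag{4}
$$

*For every $\varepsilon>0$ there are $c>0$ and an event of probability at least $1-\varepsilon$ on which the following holds. From every prior with $W_0^i(t_i)\ge1-c$ for all $i$, beliefs satisfy $W_n^i(t_i)\to1$ for all $i$.*

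This contains LP's Proposition 2. Condition (2) is the upper half of their two-sided bound on $\Psi$, and (3) is their bound on densities. In place of (4) they assume

$$
D_{\mathrm{KL}}(f_{\theta_0}\,\|\,f)>K(t)\quad\text{for all } i\text{ and all } f\in\operatorname{co}\{f_\theta:\theta\in G_i(t)\}, \tag{5}
$$

which gives (4) on taking $f=f_\theta$.

**Corollary 1.** *Assume (2) and (3).*

1. *If no neighbor of $\theta_0$ has the same signal distribution as $\theta_0$, then Proposition 2 applies to $t=\theta_0$.*
2. *Let $t\ne t'$ both satisfy (4), and let two agents observe the same signals. As their priors approach certainty in $t$ and $t'$ respectively, the probability that their beliefs converge to these two different states tends to one.*

Condition (4) is sharp apart from ties.

**Proposition 3 (Converse).** *Assume (2) and (3), and let each $W_0^i$ have full support. If $K(\theta)<K(t)$ for some neighbor $\theta$ of $t$, then the event that $W_n^i(t_i)\to1$ for all $i$ has probability zero.*

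### 2.3 A Two-Arm Model

Condition (4) is strictly weaker than (5), even in LP's motivating setting. Let $y$ count the successes of two independent arms with success probabilities $\theta_1,\theta_2\in\{\frac14,\frac12,\frac34\}$. Take $\theta_0=(\frac14,\frac12)$ and the false state $t=(\frac12,\frac14)$.

Here $K(t)=0$. Changing one coordinate of $t$ changes the mean of $y$, so every neighbor has $K>0$ and (4) holds. However,

$$
f_t=\tfrac12f_{(1/4,\,1/4)}+\tfrac12f_{(3/4,\,1/4)},
$$

so (5) fails.

Now perturb the value $\frac12$ of the second arm slightly, in both $\Theta_2$ and $\theta_0$. Condition (4) survives by continuity, and (5) still fails. The data can now distinguish $t$ from the truth, yet $t$ continues to attract nearby beliefs.

## 3 Discussion and Implications

**The reconstruction rule.** Condition (2) has one job. It ensures that an agent who entertains an unlikely value of one coordinate keeps her confidence about the others. The proof of Proposition 2 uses it one date at a time, and the event it constructs depends on $\Psi$ only through $\alpha$. One event therefore serves a whole population whose rules vary across agents and over time, provided that (2) holds with a common $\alpha$.

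**Finiteness.** LP's coordinates take finitely many values, and their compactness step uses this. The restriction cannot simply be removed, even under (5).

To see this, let $\Theta=\{0,1,2,\dots\}^2$, with the independence copula and a binary signal. Let the probability of $y=1$ be $\frac12$ at $t=(0,0)$, and $\pi_s=\frac12-\frac1{4s}$ at $(s,0)$ and $(0,s)$ for $s\ge1$. Let it be $\frac34$ at all other states, one of which is true. Then (2), (3) and (5) hold.

Fix any $c\in(0,1)$, and let both priors put mass $1-c$ on $0$ and mass $c$ on $s$. Beliefs evolve in a $2\times2$ model that depends on $s$ only through $\pi=\pi_s$. Proposition 2 applies to its state $(s,s)$, with $\varepsilon=\frac14$ and a single radius for all $\pi\in[\frac14,\frac12]$. Indeed, the quantity $Z_n$ in its proof is at most $(3\lambda)^n$, and it is largest at $\pi=\frac12$ whenever most of the first $n$ signals are ones, which almost surely holds for all large $n$.

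At $\pi=\frac12$, Proposition 1 applies with $A=\{1\}$. So at some fixed date beliefs are strictly within that radius with probability at least $\frac34$. There are finitely many histories up to that date, and by continuity the same is true for all large $s$. Beliefs then converge to $(s,s)$ rather than $t$ with probability at least $\frac9{16}$, however small $c$ is.

## 4 Conclusion

An agent who stores only marginals and is nearly sure of a state behaves almost as if she ran a separate likelihood ratio test against each neighbor of that state. Following these tests one at a time reduces LP's theorem to the law of large numbers. It also shows that, ties aside, the attracting states are exactly those whose fit cannot be improved by changing one coordinate.

## Appendix

### A Proofs

**Proof of Proposition 1.** Fix $i$. Put $p_n=W_n^i(\theta_i^*)>0$ and $h_n=\sum_\theta W_n(\theta)f_{T_i(\theta)}$. Since $W_n$ is a product measure, (1) reads

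$$
\frac{p_n}{p_{n+1}}=\frac{w_n(y_{n+1})}{h_n(y_{n+1})}. \tag{6}
$$

By A1, $h_n/f_{\theta^*}$ is an average of nonincreasing functions, so $f_{\theta^*}/h_n$ is positive and nondecreasing. By A2, the density $h_n$ stochastically dominates $w_n$. Hence

$$
\mathbb E\Big[\frac{p_n}{p_{n+1}}\,\Big|\,y_1,\dots,y_n\Big]=\int\frac{f_{\theta^*}}{h_n}\,w_n\,d\mu\le\int\frac{f_{\theta^*}}{h_n}\,h_n\,d\mu=1.
$$

Thus $1/p_n$ is a nonnegative supermartingale, and so it converges almost surely to a finite limit. That is, $p_n\to p_\infty>0$. This holds for every $i$, so also $W_n(\theta^*)\to\ell>0$.

By A3, on $A$ every term of $h_n-w_n=\sum_\theta W_n(\theta)(f_{T_i(\theta)}-f_\theta)$ is nonnegative. The terms with $\theta\in G_i(\theta^*)$ sum to at least $\eta(1-p_n)\prod_{j\ne i}W_n^j(\theta_j^*)$, and $h_n\le M$. So (6) gives

$$
1-\frac{p_n}{p_{n+1}}\ge\frac\eta M\,(1-p_n)\,W_n(\theta^*)\qquad\text{whenever } y_{n+1}\in A.
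$$

Almost surely there are infinitely many such dates. Taking limits along them yields $0\ge(1-p_\infty)\ell$, so $p_\infty=1$. ∎

**Proof of Proposition 2.** Let $e_n=\sum_i\sum_{s\ne t_i}W_n^i(s)$ be the total weight on rival values. Choose $\delta\in(0,1)$ so small that

$$
\lambda:=\frac{1+\alpha\beta\delta}{1-\delta}<\exp(\gamma).
$$

*One period.* Suppose $e_n\le\delta$, and take a neighbor $\theta=(s,t_{-i})$ of $t$. In the numerator of (1), the state $\theta$ has weight at most $W_n^i(s)$. Every other state there has $\vartheta_i=s$ and $\vartheta_j\ne t_j$ for some $j\ne i$. By (2) and the union bound, these states have total weight at most

$$
\alpha W_n^i(s)\sum_{j\ne i}\big(1-W_n^j(t_j)\big)\le\alpha e_nW_n^i(s),
$$

and by (3) their densities are at most $\beta f_\theta$. In the denominator, the union bound gives $w_n\ge W_n(t)f_t\ge(1-e_n)f_t$. Therefore

$$
W_{n+1}^i(s)\le\frac{1+\alpha\beta e_n}{1-e_n}\,\frac{f_\theta(y_{n+1})}{f_t(y_{n+1})}\,W_n^i(s)\le\lambda\,\frac{f_\theta(y_{n+1})}{f_t(y_{n+1})}\,W_n^i(s). \tag{7}
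$$

*All periods.* Define

$$
Z_n=\lambda^n\max_{\theta\in G(t)}\prod_{k=1}^n\frac{f_\theta(y_k)}{f_t(y_k)},\qquad Z_0=1.
$$

For each $\theta$, the variables $\log\big(f_\theta(y_k)/f_t(y_k)\big)$ are bounded and i.i.d. with mean $K(t)-K(\theta)$. By the strong law of large numbers, $\frac1n\log Z_n\to\log\lambda-\gamma<0$ almost surely. Thus $Z_n\to0$, and in particular $\sup_nZ_n<\infty$, almost surely. For small enough $c>0$, the event

$$
E=\Big\{Z_n\to0\ \text{ and }\ \sup_nZ_n\le\frac{\delta}{cd}\Big\}
$$

therefore has probability at least $1-\varepsilon$.

Let $W_0^i(t_i)\ge1-c$ for all $i$, and suppose $E$ occurs. Then $e_0\le cd\le\delta$. If $e_0,\dots,e_{n-1}\le\delta$, iterating (7) and summing over $i$ and $s\ne t_i$ gives

$$
e_n\le e_0Z_n\le\delta.
$$

By induction this holds for all $n$. Since $Z_n\to0$, it follows that $e_n\to0$. ∎

**Proof of Corollary 1.** For the first part, $K(\theta_0)=0$, while Gibbs' inequality gives $K(\theta)>0$ for every neighbor $\theta$. For the second, intersect the events that Proposition 2 provides for $t$ and $t'$. ∎

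**Proof of Proposition 3.** Write $\theta=(s,t_{-i})$. The two union bounds in the proof of Proposition 2 also give $W_n(\theta)\ge(1-\alpha e_n)W_n^i(s)$ and, with (3), $w_n\le(1+\beta e_n)f_t$. Marginals remain positive under (1), so

$$
\frac{W_{n+1}^i(s)}{W_n^i(s)}\ge\frac{1-\alpha e_n}{1+\beta e_n}\,\frac{f_\theta(y_{n+1})}{f_t(y_{n+1})}.
$$

If $e_n\to0$, the first factor on the right tends to one. By the strong law, almost surely on that event,

$$
\liminf_{n\to\infty}\frac1n\log W_n^i(s)\ge K(t)-K(\theta)>0.
$$

This contradicts $W_n^i(s)\le1$, so the event has probability zero. ∎
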